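\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Dn}{\mathrm{Dn}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}

\title{Parallel Shortest Paths without Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Work-efficient parallel algorithms for single-source shortest paths (SSSP) reach sublinear depth by reading memory at data-dependent addresses. Cache-efficient algorithms for general graphs are sequential or spend a round on every vertex. We show that sublinear depth, almost-linear work and completely regular memory access can be achieved together.

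For directed graphs with $n$ vertices, $m\ge n$ edges and non-negative, polynomially bounded integer weights, we compute exact distances with high probability by a fixed sequence of $n^{1/2+o(1)}$ data-parallel scans of total length $m^{1+o(1)}$. Every address is determined before the graph is seen. Consequently, the problem has randomized Boolean circuits of size $m^{1+o(1)}$ and depth $n^{1/2+o(1)}$, and $p$ processors with block size $B$ solve it in $(m/(pB)+\sqrt n)\,n^{o(1)}$ parallel I/Os. For denser graphs we obtain smaller depth, matching the best known near-linear-work PRAM bounds up to $n^{o(1)}$ factors.
\end{abstract}

\section{Introduction}

A GPU is fast when many threads perform the same operation on consecutive memory locations. A graph search does not naturally behave this way. It learns which adjacency lists it needs only one step ahead, and on a graph of large diameter it needs few of them at a time. Fetching just those lists scatters the memory accesses. Scanning the whole graph in each round keeps them regular, but multiplies the work by the number of rounds.

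Berney, Iacono, Karsin and Sitchinava~\cite{biks} address this difficulty with the parallel bucket heap, a priority queue that works by scanning its levels on a regular schedule. Their goal is an SSSP algorithm that is parallel and cache-efficient on graphs of large diameter. The queue achieves both properties, but Dijkstra's algorithm on top of it still runs for $n$ rounds and fetches an unpredictable adjacency list in each. No improvement of the queue removes these two costs. In this paper we remove both, for polynomially bounded integer weights and at the price of randomization and an $n^{o(1)}$ overhead.

\subsection{SSSP}

Fineman~\cite{fineman} gave the first reachability algorithm with near-linear work and polynomially sublinear depth. Jambulapati, Liu and Sidford~\cite{jls} lowered the depth to $n^{1/2+o(1)}$. This bound was extended to approximate distances~\cite{cfr}, and then to exact distances for polynomially bounded integer weights~\cite{cf,rhmgz}. Building on Ashvinkumar et al.~\cite{abps}, Hoppenworth et al.~\cite{hlmt} obtain $\tilde O(m+nt^{\omega-1})$ work and $\sqrt{n/t}\,n^{o(1)}$ depth for every $1\le t\le n$, where $\omega$ is the matrix multiplication exponent. All of these algorithms add shortcuts and then search from a frontier, which uses random access.

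In sequential external memory, the buffer heap gives $\tilde O(n+m/B)$ I/Os for directed SSSP~\cite{cr}. Topological sorting takes $\tilde O(1+m/B)$ I/Os~\cite{cfry}, and Dhulipala, Giliberti and Li~\cite{dgl} recently achieved this bound deterministically for undirected SSSP. Haeupler, Jiang and Saranurak~\cite{hjs} reduce directed SSSP, with $n^{o(1)}$ overhead, to topologically sorted DAGs. Time-forward processing~\cite{chiang} handles such DAGs with few I/Os, but visits their vertices one after another.

\subsection{Priority Queues and Oblivious Algorithms}

The parallel bucket heap extends the bucket heap~\cite{bfmz} and the buffer heap~\cite{cr}. Its levels grow geometrically, and each is visited with frequency inversely proportional to its size. The same principle underlies the oblivious simulation of Turing machines by Pippenger and Fischer~\cite{pf}. We use it to schedule an entire graph algorithm.

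Input-independent access patterns are also central to secure computation. Blanton, Steele and Aliasgari~\cite{bsa} give oblivious shortest path algorithms that are near-optimal for dense graphs. For sparse graphs, one can run Dijkstra's algorithm on oblivious RAM~\cite{ks}. This hides the addresses but still uses random access, and it takes a round per vertex. To our knowledge, circuits of almost-linear size and depth $n^{1-\Omega(1)}$ were not known for sparse directed graphs, even for reachability.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Algorithm & Work & Depth & Parallel I/Os & Fixed addresses\\
\hline
Parallel Dijkstra, maximum degree $d$~\cite{biks} & $nd$ & $n$ & $\Omega(n)$ & no\\
Undirected, one processor~\cite{dgl} & -- & -- & $1+m/B$ & no\\
PRAM algorithms~\cite{cf,rhmgz} & $m$ & $\sqrt n$ & $m/p+\sqrt n$ & no\\
The same, simulated by sorting & $m\sqrt n$ & $\sqrt n$ & $m\sqrt n/(pB)+\sqrt n$ & yes\\
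This work, $t=1$ & $m$ & $\sqrt n$ & $m/(pB)+\sqrt n$ & yes\\
\hline
\end{tabular}
\caption{Worst-case bounds for exact SSSP with non-negative, polynomially bounded integer weights, omitting $n^{o(1)}$ factors. The last three rows are randomized.}
\label{tab}
\end{table}

\subsection{Models of Computation}

Words have $O(\log n)$ bits. A \emph{kernel of length $N$} writes an array of $N$ words. It computes entry $x$ by $O(1)$ arithmetic, comparison and bitwise operations from $x$, a fresh random word, and $O(1)$ entries $A_i[x+e_i]$ of previously written arrays or the input. The length, the arrays $A_i$ and the displacements $e_i$ are fixed in advance, and out-of-range reads return zero. A kernel is thus a few simultaneous scans, with no indirect addressing.

We derive bounds in two standard models. A \emph{randomized Boolean circuit} has gates of fan-in two and receives random bits in addition to its input. In the Parallel External Memory (PEM) model~\cite{pem}, $p$ processors with private caches of $M$ words access a shared memory in blocks of $B$ words. In one parallel I/O, each processor may transfer one block. We allow concurrent reads but not concurrent writes (CREW).

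\subsection{Our Contributions}

Let $\omega$ be $3$, or any smaller constant that exceeds the exponent of matrix multiplication over the rationals. We write $\Phi$ for any factor of the form $2^{O(\log^{2/3}n\,\log\log n)}=n^{o(1)}$.

\begin{theorem}\label{thm:main}
Fix a constant $c\ge1$. For all $n\le m\le n^2$ and $1\le t\le n$ there is an explicit sequence of $\Phi\sqrt{n/t}$ kernels, of total length $\Phi\cdot(m+nt^{\omega-1})$, with the following property. Given a source and the edge list of any directed graph with $n$ vertices, at most $m$ edges and integer weights in $[0,n^c]$, it outputs all distances from the source exactly, with probability at least $1-n^{-c}$.
\end{theorem}

\begin{corollary}\label{cor}
For the same inputs and success probability, SSSP can be solved
\begin{enumerate}
\item by a randomized Boolean circuit of size $\Phi\cdot(m+nt^{\omega-1})$ and depth $\Phi\sqrt{n/t}$;
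\item in the PEM model with $\Phi\cdot\big((m+nt^{\omega-1})/(pB)+\sqrt{n/t}\big)$ parallel I/Os, for all $p$ and $B$, provided $M/B$ is at least a suitable constant.
\end{enumerate}
\end{corollary}

The endpoints of the edges are part of the input, so nothing is precomputed from the graph. For $t=1$ and $pB\le m/\sqrt n$, the I/O bound is within $n^{o(1)}$ of the cost of reading the input (see Table~\ref{tab}). For every $t$, the circuit matches the PRAM tradeoff of~\cite{hlmt} up to $n^{o(1)}$ factors.

The main new ingredient is a decomposition of a weighted digraph into layers and chains (Lemma~\ref{lem:dec}), together with a search that exploits it (Algorithm~\ref{alg}). We combine it with several known ideas. Chain--antichain arguments appear in shortest path and shortcut algorithms~\cite{goldberg,kp}. Classifying vertices by the balls of sampled pivots comes from~\cite{fineman,jls,cfr}. Jumping through hubs and building each distance scale from smaller ones follow~\cite{cohen00,hjs}. Matrix multiplication on small subgraphs is used in~\cite{abps,hlmt}. The passage from approximate to exact distances follows~\cite{klein,rhmgz}.

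Section~\ref{sec:index} describes our data structure. Section~\ref{sec:analysis} analyzes it and converts it into kernels. Section~\ref{sec:conc} concludes.

\section{The Sweep Index}\label{sec:index}

To see the idea, consider reachability in a partial order on $n$ elements. Remove chains of $\sqrt n$ elements until none is left. This yields at most $\sqrt n$ chains, and the remainder splits into at most $\sqrt n$ antichains. A search can process the antichains in order, one per round. A chain needs attention only when it is first entered, because everything later on it is then known to be reachable. The two costs add, rather than multiply.

For distances, being close is not transitive, and finding the decomposition itself requires distance computations. We therefore apply the idea to large groups of vertices, recursively, and one distance scale at a time.

\subsection{Conventions}

We assume that $n$ exceeds a suitable constant. ``With high probability'' (w.h.p.) means with probability $1-n^{-c'}$, where $c'$ can be made arbitrarily large by increasing a constant $c_0$. We ignore the equally small bias that comes from making uniform choices with random words. Put
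\begin{gather*}
\ell=\lceil\log_2 n\rceil,\qquad q=2^{\lceil \ell^{1/3}\rceil},\qquad K=2^{\lceil \ell^{2/3}\rceil},\qquad \eta=\ell^{-3},\\
\kappa=\ell^3,\qquad k=c_0q^2\ell,\qquad D=\lceil2\ell^{1/3}\rceil,\qquad \Lambda=\ell^{7D}.
\end{gather*}
Let $L=O(\ell^{1/3})$ be the least integer with $tK^L\ge n$. We write $\Gamma$ for any factor $2^{O(\ell^{1/3}\log\ell)}$. Both $K$ and $\Gamma^L$ are bounded by $\Phi$.

For a power of two $r$, let $\delta$ be the largest power of two at most $\eta r/(40k)$, let $\rho$ be the largest power of two at most $\delta/(4k\Lambda)$, and let $\Delta=8k\delta$. The ratio $r_0=r/\rho\le\Gamma$ does not depend on $r$.

Until Section~\ref{sec:final}, weights $w(e)$ are integers in $[r_0,w_{\max}]$, with $w_{\max}=n^{O(1)}$. Let $r_{\max}$ be the least power of two at least $8nw_{\max}$, and let $T=8r_{\max}$. The \emph{scales} are $r_0,2r_0,4r_0,\dots,r_{\max}$. There are $I=O(\ell)$ of them, and at each of them $\delta$ and $\rho$ are integers.

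\paragraph{Instances.}
Let $H$ be an induced subgraph of the input, with distance function $d$. An \emph{instance} is a set $U\subseteq V(H)$ with integer \emph{offsets} $o:U\to[0,T)$. Integer labels $\lambda\le o$ are \emph{valid} if each $v\in U$ stores a \emph{witness} $u\in U$ with $\lambda(v)\ge o(u)+d(u,v)$. Our procedures only lower a label to another label plus an upper bound on the distance between the two vertices, inheriting the witness. Their labels are therefore always valid. The operation \textsc{Relax} relaxes every edge of $H[U]$ once.

A procedure \emph{follows} a path $P$ from $u$ to $v$ \emph{with error $\eps$} if, on every instance with $P\subseteq U$, it returns
\[
\lambda(v)\le o(u)+(1+\eps)w(P).
\]
All errors will be at most $\ell^{-3/2}$. A path \emph{splits into} subpaths if its vertex sequence is their concatenation.

\paragraph{Tracked paths.}
We build indices recursively for subgraphs. As soon as such a subgraph is defined, fix one shortest path in it for every reachable pair; this is done for the analysis only. A path of $H$ is \emph{tracked} if it is a subpath of a path fixed for $H$ or for a graph above $H$ in the recursion. There are at most $(L+1)n^4$ tracked paths in $H$, and they are determined before any random choice is made for the index of $H$.

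An \emph{$r$-oracle} returns valid labels and follows every tracked path of length at most $2r$ with error $\eps\le\ell^{-3/2}$. Everything is built for both $H$ and its reversal, so oracles work in both directions. In the next two subsections we assume an $r$-oracle for $H$.

\subsection{Smooth Distances and Covers}

The first lemma is a version of the smoothing technique of Rozho\v n et al.~\cite{rhmgz}. It also holds when zero weights are allowed.

\begin{lemma}\label{lem:smooth}
Let $1\le F<T$. Suppose that a procedure returns valid labels for offsets in $[0,F]$, and follows a shortest path between every pair at distance at most $F$ with error $\eps\le\ell^{-3/2}$. For any vertex $z$, $O(\ell)$ calls yield an integer function $f$ with
\[
f(z)=0,\qquad f(v)\ge\tfrac12\min\{d(z,v),F\},\qquad f(v)\le f(u)+d(u,v)\quad\text{for all }u,v.
\]
\end{lemma}
\begin{proof}
Let $J=\lceil\log_2F\rceil+1$ and $\gamma=1/(2J)$, so that $\eps\le\gamma/4$. Start with $f(z)=0$ and $f=F$ elsewhere. Repeat $J$ times: call the procedure on all vertices with offsets $o=\lceil(1-\gamma)f\rceil$, and let $f$ be the result.

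Say that $f$ has defect $\xi$ if $f(v)\le f(u)+d(u,v)+\xi$ for all $u,v$. The initial defect is $F$. In one iteration, let $o^*(v)=\min_u(o(u)+d(u,v))$. A minimizer $u$ satisfies
\[
o(u)+d(u,v)\le o(v)\le o(u)+(1-\gamma)d(u,v)+\xi+1.
\]
Hence $d(u,v)\le\min\{F,(\xi+1)/\gamma\}$, and the new $f$ lies between $o^*$ and $o^*+(\xi+1)/4$. Since $o^*$ has defect $0$, the new defect is $(\xi+1)/4$. The final defect is at most $F/4^J+1/3<1$, so it is $0$ by integrality.

The function $(1-\gamma)^i\min\{d(z,\cdot),F\}$ has defect $0$. By induction it is a lower bound on $o$ in iteration $i$, hence on $o^*$ and on the new $f$. Finally, $(1-\gamma)^J\ge1/2$, and $f(z)$ stays $0$.
\end{proof}

\begin{lemma}\label{lem:cover}
For $C\subseteq V(H)$, $O(\ell^2)$ oracle calls yield a family of subsets of $C$ with the following properties.
\begin{enumerate}
\item Each vertex is in $O(\ell^4)$ sets.
\item For each set there are $u,v\in C$ such that all its members $x$ have $d(u,x)\le\delta$ and $d(x,v)\le\delta$.
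\item Any fixed path in $C$ of length at most $\rho$ splits, w.h.p., into at most $\kappa$ subpaths, each contained in one set.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $e=0,\dots,\ell$, draw $c_0\ell$ independent samples of $C$ at rate $2^{-e-2}$. For each sample, call the oracle on $V(H)$ with offset $0$ on the sample and $T-1$ elsewhere. Cluster the vertices of $C$ with label at most $\delta$ by their witness. Do the same in the reversed graph. The family consists of the nonempty intersections of a forward and a backward cluster. The first two properties follow.

Let the path be $v_1,v_2,\dots$, and put $\delta_0=\delta/(\ell+1)\ge4\rho$. For $0\le j\le\ell+1$, let
\[
N_j(i)=\{x\in C:\ d(x,v_{i'})\le j\delta_0\text{ for some }i'\le i\}.
\]
These sets are nonempty and grow with both $i$ and $j$. The vector $(\lfloor\log_2|N_j(i)|\rfloor)_j$ therefore changes $O(\ell^2)$ times along the path. Consider a stretch $v_i,\dots,v_{i'}$ on which it is constant. Its $\ell+2$ entries are nondecreasing and lie in $[0,\ell]$, so two consecutive entries, $j$ and $j+1$, have a common value $e$. Thus $|N_j(i)|\ge2^e$ and $|N_{j+1}(i')|<2^{e+1}$.

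With probability at least $\frac14\cdot\frac12$, a sample at rate $2^{-e-2}$ meets $N_{j+1}(i')$ in exactly one vertex $x$, and $x\in N_j(i)$. So w.h.p.\ one of our samples does. Every vertex of the stretch then gets a label of at most $(1+\eps)(j\delta_0+\rho)\le(j+1)\delta_0\le\delta$. Its witness is a sampled vertex of $N_{j+1}(i')$, hence is $x$. The stretch therefore lies in one forward cluster. The backward argument is symmetric, and the common refinement of the two splittings has $O(\ell^2)\le\kappa$ subpaths.
\end{proof}

\subsection{Layers, Chains and Parts}

We now decompose a set $X\subseteq V(H)$ of $s$ vertices. Distances are still measured in $H$.

Sample $k$ \emph{hubs} independently and uniformly from $X$. For each hub $z$, apply Lemma~\ref{lem:smooth} with $F=4\delta$ and choose a uniform integer radius in $[\delta,2\delta)$. Let $\Out(z)$ consist of the vertices of $X$ whose $f$-value is at most this radius. This set contains all $v\in X$ with $d(z,v)\le\delta$, and only vertices with $d(z,v)<4\delta$. Define $\In(z)$ in the same way in the reversed graph.

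An edge of $H[X]$ is \emph{cut} if it leaves some $\Out(z)$ or enters some $\In(z)$. By Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:cut}
\Pr[e\text{ is cut}]\le 2k\,w(e)/\delta.
\end{equation}

Draw an arc from hub $z$ to hub $z'$ if $\Out(z)\cap\In(z')\ne\emptyset$, and let $\Rightarrow$ be the reflexive transitive closure. Put
\[
\Up(z)=\bigcup_{z\Rightarrow z'}\Out(z'),\qquad \Dn(z)=\bigcup_{z'\Rightarrow z}\In(z').
\]
If $\Up(z)$ meets $\Dn(z')$, then $z\Rightarrow z'$, so $\Up(z')\subseteq\Up(z)$ and $\Dn(z)\subseteq\Dn(z')$. Write $u\prec v$ if $u\in\Dn(z)$ and $v\in\Up(z)$ for some hub $z$. This relation is transitive. An arc spans distance less than $8\delta$, so
\begin{equation}\label{eq:hub}
u\prec v\quad\text{implies}\quad d(u,z)\le\Delta\text{ and }d(z,v)\le\Delta\text{ for some hub }z.
\end{equation}
A vertex $v$ is \emph{cyclic} if $v\prec v$. A \emph{chain} is a sequence of vertex sets, called \emph{groups}, such that $u\prec v$ whenever $u$ is in an earlier group than $v$. The \emph{widths} are the numbers $a\in\{1,2,4,\dots,q\}$.

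\begin{lemma}\label{lem:dec}
We can compute an integer function $g$ on $X$, whose level sets we call \emph{layers}, a set $S_a\subseteq X$ for each width $a$, and a family $\mathcal P(y,a)$ of subsets of each layer $y$, called \emph{parts}, such that:
\begin{enumerate}
\item[(a)] The function $g$ varies by at most $4\ell q$. Moreover, $g(u)\le g(v)$ if $u\prec v$ or if $(u,v)$ is an uncut edge.
\item[(b)] $S_1=\emptyset$, and $S_a$ is a union of fewer than $\ell a$ chains. On each of their groups, $g$ varies by at most $4\ell^3$.
\item[(c)] Each part in $\mathcal P(y,a)$ has at most $\ell s/(qa)$ vertices. Each vertex is in at most $\ell^6$ parts overall.
\item[(d)] For any fixed path $P$ of length at most $\rho$, the following holds w.h.p.\ for all $y$ and $a$. If $P$ is uncut, lies in layer $y$, and avoids $S_a$ and the cyclic vertices, then it splits into at most $\kappa$ subpaths, each contained in a part of $\mathcal P(y,a)$.
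\end{enumerate}
\end{lemma}
\begin{proof}
We work in phases $i=0,\dots,\log_2q$. There are at most $\ell$ phases and at most $\ell$ widths. Put $q_i=q/2^i$ and $b_a=\lfloor s/(qa)\rfloor+1$. Each phase defines two functions $h^-_{i,a},h^+_{i,a}$ on $X$ for each width. A \emph{cell} is a class of non-cyclic vertices that agree on all functions of the completed phases.

Each width has its own \emph{pool} $Y_{i,a}$, and $Y_{0,a}$ consists of all non-cyclic vertices. We maintain
\begin{equation}\label{eq:pool}
|Y_{i,a}|<a\,q_i\,b_a,
\end{equation}
which holds for $i=0$.

\emph{Extracting chains.} In phase $i$, do the following for each width $a$, starting from $Y=Y_{i,a}$. Call a pair of hubs $(z,z')$ a \emph{link} if $\Up(z)\cap\Dn(z')$ contains $b_a$ vertices of $Y$ from a single cell. Choosing $b_a$ such vertices for each link of a walk gives a chain. Since $Y$ has no cyclic vertex, the groups of this chain are disjoint, and the links form an acyclic graph. While there is a path of $q_i$ links, extract such a chain, remove its vertices from $Y$, and recompute the links. By~\eqref{eq:pool}, fewer than $a$ chains are extracted. In particular, none is extracted for $a=1$. Call what remains of $Y$ the \emph{leftover} $Y'_{i,a}$.

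\emph{Heights.} Let $h_{i,a}(z)<q_i$ be the largest number of remaining links on a path ending at $z$. We drop the subscripts in this paragraph. If $z\Rightarrow z'$, then a link into $z$ gives a link into $z'$, so $h(z)\le h(z')$. For $v\in X$ define
\[
h^-(v)=\max\{h(z):v\in\Up(z)\},\qquad h^+(v)=\min\{h(z):v\in\Dn(z)\},
\]
with default values $-1$ and $q_i$, respectively. Then $h^-(v)\le h^+(v)$, and
\begin{equation}\label{eq:height}
u\prec v\quad\text{implies}\quad h^+(u)\le h^-(v).
\end{equation}
So both functions are nondecreasing under $\prec$. They are also nondecreasing along uncut edges, which neither leave a set $\Up(z)$ nor enter a set $\Dn(z)$. The sum $g_i=\sum_a(h^-_{i,a}+h^+_{i,a})$ varies by at most $2\ell q_i$ on $X$.

\emph{Dissolving groups.} At the end of phase $i$, dissolve every group, from this or an earlier phase, on which $g_i$ varies by more than $4\ell^2$. A dissolved group leaves its chain, and the vertices of the groups of width $a$ just dissolved form $Y_{i+1,a}$.

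Since $g_i$ is nondecreasing under $\prec$, its variations on the groups of one chain sum to at most $2\ell q_i$. Each chain therefore loses at most $q_i/(2\ell)$ groups. There are fewer than $\ell a$ chains of width $a$, so $|Y_{i+1,a}|<aq_ib_a/2$. This maintains~\eqref{eq:pool}. In the last phase $q_i=1$, and nothing is dissolved.

Let $g=\sum_i g_i$, and let $S_a$ be the union of the surviving groups of width $a$. Property (a) follows. On a surviving group created in phase $i$, each $g_{i'}$ with $i'<i$ is constant, because the group came from one cell. Each other $g_{i'}$ varies on it by at most $4\ell^2$. This proves (b). Note also that every non-cyclic vertex outside $S_a$ lies in some leftover $Y'_{i,a}$.

\emph{Parts.} Consider an uncut path of non-cyclic vertices within one layer. All $h^\pm_{i,a}$ are nondecreasing along it and their sum is constant, so it lies in one final cell. It thus suffices to construct parts for each final cell $C$ and each width $a$.

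Case 1: $|C|\le s/q^2$. Use $C$ as a part. Fewer than $q^2$ cells remain for the other two cases.

Case 2: $h^-_{i,a}<h^+_{i,a}$ on $C$ for some $i$. By~\eqref{eq:height}, no $u,v\in C$ satisfy $u\prec v$. Hence for $u,v\in C$, the set $\{x\in X:d(u,x)\le\delta,\ d(x,v)\le\delta\}$ contains no hub. By a union bound over all pairs in $X$, w.h.p.\ every set of this form with more than $s/q^2$ vertices contains a hub. So the sets of Lemma~\ref{lem:cover} have at most $s/q^2$ vertices, and we use them as parts. If the sampling failed, we discard oversized parts, so that (c) always holds.

Case 3: $h^-_{i,a}=h^+_{i,a}$ on $C$ for every $i$. Order the hubs at random, in the manner of Cohen's least-element lists~\cite{cohen97}. For each $v\in C\setminus S_a$ and each $i$, let $z_i$ be the first hub attaining the maximum that defines $h^-_{i,a}(v)$, and let $z_i'$ be the first hub attaining the minimum that defines $h^+_{i,a}(v)$. Both exist, since a default value would make the two functions differ. The parts are the classes of vertices with the same signature $(z_i,z_i')_i$.

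Since $h_{i,a}(z_i)=h_{i,a}(z_i')$, this pair was not a link when extraction ended. The part lies in $\Up(z_i)\cap\Dn(z_i')$ and in one cell of that phase, so it has at most $b_a-1\le s/(qa)$ vertices of $Y'_{i,a}$. Summing over $i$ bounds its size by $\ell s/(qa)$.

Along an uncut path in $C$, the set of candidates for $z_i$ only grows, and the set of candidates for $z_i'$ only shrinks. The number of distinct first elements in a nested sequence of sets is at most the number of prefix minima of a random permutation. That number is a sum of independent indicators with mean at most $1+\ln k$, and so is $O(\ell)$ w.h.p. The signature therefore changes $O(\ell^2)<\kappa$ times.

This proves (d). Each vertex is in $O(\ell^4)$ parts per width, which completes (c).
\end{proof}

\subsection{The Index and Its Queries}

An \emph{index of height $j$} is built for a graph $H$ with at most $tK^j$ vertices. It supports a deterministic procedure \textsc{Query} on instances of $H$.

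At height $0$ nothing is stored. \textsc{Query} computes $(1+\eta)$-approximate upper bounds $\tilde d$ on all distances in $H[U]$ and returns $\lambda(v)=\min_u(o(u)+\tilde d(u,v))$. Zwick's algorithm~\cite{zwick} finds such bounds using $\ell^{O(1)}$ entrywise operations and products of $|U|\times|U|$ integer matrices with $(\ell/\eta)^{O(1)}$-bit entries. With recursive bilinear multiplication, this takes $\ell^{O(1)}$ parallel time and $|U|^\omega\ell^{O(1)}\le|U|\,t^{\omega-1}\ell^{O(1)}$ work.

At height $j\ge1$, the index holds $c_0\ell$ independent \emph{trees} for each scale $r$ and each direction. The root of a tree is $V(H)$. A node $X$ with at most $tK^{j-1}$ vertices is a leaf, and stores an index of height $j-1$ for $H[X]$. Any other node is decomposed by Lemma~\ref{lem:dec}, and has one child for each part of each family $\mathcal P(y,a)$.

By (c), sizes shrink by a factor of at least $q/\ell$ from parent to child. A tree therefore has depth at most $D$, each vertex is in at most $\Lambda$ of its nodes, and it has at most $\Lambda K$ inner nodes.

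For each hub $z$ of each inner node and each $v\in V(H)$, we also store upper bounds $\tilde d(z,v)$ and $\tilde d(v,z)$. They come from oracle calls with offset $0$ at $z$ and $T-1$ elsewhere, where a label of $T-1$ is read as $\infty$. They are $(1+\eps)$-approximate for distances up to $2r$.

A query is made of three nested procedures.

\paragraph{Sweep.}
Given a threshold $\theta$, call a vertex of $U$ \emph{reached} if its current label is less than $\theta$. Algorithm~\ref{alg} processes the layers of a node in order. In each layer it begins with the smallest parts, and moves to larger parts only if it has newly entered a chain. Concurrent calls share the labels, and their updates are combined by taking minima.

\begin{algorithm}[t]
\caption{\textsc{Sweep}$(X)$ for an inner node $X$. For a leaf $X$, \textsc{Sweep} calls the leaf's \textsc{Query} on $U\cap X$, with the current labels as offsets.}
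\label{alg}
\begin{algorithmic}[1]
\For{each layer $y$ of $X$, in increasing order}
  \State \textsc{Relax}\label{l:relax}
  \State $A\gets\{v\in U\cap X:\ g(v)=y\text{ and no reached }u\in U\cap X\text{ has }u\prec v\}$
  \For{$a=q,q/2,\dots,1$}
    \For{$\kappa$ repetitions}\label{l:rep}
      \State \textsc{Sweep}$(X')$ for all $X'\in\mathcal P(y,a)$ in parallel\label{l:par}
      \State \textsc{Relax}
    \EndFor
    \If{no vertex of $A\cap S_a$ is reached} go to the next layer\label{l:test}
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Advance.}
The procedure $\textsc{Advance}_r(U,o,\beta)$ moves a threshold upward from the integer $\beta$, as in Delta-stepping~\cite{ms}. Start with $\lambda=o$. For $i=1,\dots,2r/\rho$, set $\theta=\beta+i\rho$, sweep the root of each tree of scale $r$ in turn, and then \textsc{Relax}. At the end, lower each $\lambda(v)$ to the minimum of $\lambda(u)+\tilde d(u,z)+\tilde d(z,v)$ over $u\in U$ and all hubs $z$ of these trees, if this is smaller. The minimum over $u$ is computed once per hub.

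\paragraph{Query.}
The procedure $\textsc{Query}_{<r}$ performs a binary search on all labels at once. It receives an instance and an interval containing all offsets, initially $[0,T)$. If the interval contains one integer, it returns $o$. Otherwise, let $\mu$ be its midpoint.
\begin{enumerate}
\item Let $\lambda$ be the pointwise minimum of $o$ and of $\textsc{Advance}_{r'}(U,o,\mu-r'/2)$ over all scales $r'<r$.
\item Let $U_0=\{v:\lambda(v)<\mu\}$ and $U_1=U\setminus U_0$. For each edge $(x,x')$ from $U_0$ to $U_1$, lower $\lambda(x')$ to $\mu+w(x,x')$ if this is smaller.
\item Recurse in parallel on $U_0$ and $U_1$, with offsets $\lambda$ and the two halves of the interval.
\end{enumerate}
\textsc{Query} itself is $\textsc{Query}_{<2r_{\max}}$.

\paragraph{Construction.}
The scales are built in increasing order. The oracle used for scale $r$ consists of $32$ repetitions of $\textsc{Query}_{<r}$ followed by \textsc{Relax}. It involves only scales that are already complete. Once the trees of scale $r$ are built, the indices of all their leaves are built together.

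\section{Analysis}\label{sec:analysis}

\subsection{Accuracy}

Fix an index of height $j\ge1$. Call its scale $r$ \emph{$\eps$-good} if:
\begin{enumerate}
\item[(i)] it was built with an $r$-oracle of error $\eps$, and the queries of its leaves follow their tracked paths with error $\eps$;
\item[(ii)] the conclusion of Lemma~\ref{lem:dec}(d) holds at every inner node for every tracked path of length at most $\rho$;
\item[(iii)] for every such path, there is a tree in which no node cuts any of its edges.
\end{enumerate}
During a sweep, call $v$ \emph{shadowed} if some reached vertex $u$ and some hub $z$ satisfy $d(u,z)\le\Delta$ and $d(z,v)\le\Delta$. A sweep may abandon a path at a shadowed vertex, because the last step of \textsc{Advance} will then jump to the end of the path.

\begin{lemma}\label{lem:sweep}
Consider a sweep of a tree of an $\eps$-good scale. Let $P\subseteq U\cap X$ be a tracked path of length at most $\rho$ that is uncut in this tree. Let $\val<\theta$ be a function on $P$ that increases by $(1+\eps)w(e)$ along each edge $e$. Suppose that $\lambda\le\val$ at the first vertex of $P$ when \textsc{Sweep}$(X)$ starts, and that no vertex of $P$ is shadowed when it ends. Then $\lambda\le\val$ on all of $P$ when it ends.
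\end{lemma}
\begin{proof}
Call a vertex of $P$ \emph{settled} if $\lambda\le\val$ there. Settled vertices are reached. Labels only decrease, so no vertex of $P$ is shadowed at any time during the call. We use induction on the tree. At a leaf, apply (i) to the prefixes of $P$.

At an inner node, $g$ is nondecreasing along $P$, so $P$ visits the layers in order. Let $Q$ be its nonempty segment in layer $y$, and assume that the earlier segments are settled. After line~\ref{l:relax}, the first vertex of $Q$ is settled. By~\eqref{eq:hub}, $Q\subseteq A$. Let $a$ be the last width executed for this layer. Its test in line~\ref{l:test} finds no reached vertex in $A\cap S_a$; for $a=1$ this holds because $S_1=\emptyset$.

Let $Q'$ be the longest prefix of $Q$ that avoids $S_a$ and the cyclic vertices. By (ii), it splits into at most $\kappa$ subpaths inside parts of $\mathcal P(y,a)$. By induction, each repetition in line~\ref{l:rep} settles one more subpath and the vertex after it. So at the time of the test, $Q'$ is settled, and so is the next vertex $v$ of $Q$ if there is one. Such a $v$ cannot be cyclic, since it is reached and would be shadowed by~\eqref{eq:hub}. It would thus be a reached vertex of $A\cap S_a$, a contradiction. Hence $Q'=Q$.
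\end{proof}

\begin{lemma}\label{lem:adv}
Let scale $r$ be $\eps$-good, let $P\subseteq U$ be a tracked path from $u$ to $v$, and put $o'=\max\{o(u),\beta\}$. Then $\textsc{Advance}_r(U,o,\beta)$ satisfies
\begin{equation}\label{eq:adv}
o'+w(P)\le\beta+r\quad\Longrightarrow\quad\lambda(v)\le o'+(1+\eps)w(P)+\eta r.
\end{equation}
\end{lemma}
\begin{proof}
For $x\in P$, let $\val(x)=o'+(1+\eps)w(P[u,x])$, which lies in $[\beta,\beta+2r)$. Let $P_i$ be the subpath on which $\val\in[\beta+(i-1)\rho,\beta+i\rho)$. It has length less than $\rho$. For each nonempty $P_i$, consider the sweep, in iteration $i$, of a tree in which $P_i$ is uncut.

Suppose that none of these sweeps ends with a shadowed vertex on its subpath. Then Lemma~\ref{lem:sweep} and the relaxations between iterations settle the subpaths in order, and $\lambda(v)\le\val(v)$.

Otherwise some $x\in P_i$ is shadowed in iteration $i$, through a vertex $u'$ and a hub $z$. Then $\lambda(u')<\val(x)+\rho$ and $d(z,v)\le\Delta+w(P[x,v])\le2r$. The last step gives
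\[
\lambda(v)\le\val(x)+\rho+(1+\eps)\big(2\Delta+w(P[x,v])\big)\le\val(v)+5\Delta\le\val(v)+\eta r.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:query}
If \eqref{eq:adv} holds for all scales below $r$, then $\textsc{Query}_{<r}$ follows every tracked path of length at most $r/16$ with error $\eps+16\eta$.
\end{lemma}
\begin{proof}
Let $P$ be such a path from $u$ to $v$, and let $\val(x)=o(u)+(1+\eps+16\eta)w(P[u,x])$. We first show that after step 1,
\begin{equation}\label{eq:claim}
o(u)<\mu\text{ and }x\in P\cap U_1\quad\text{imply}\quad\lambda(x)\le\val(x).
\end{equation}
Here $x\ne u$, so $w_x=w(P[u,x])\ge r_0$, and there is a scale $r'<r$ in $[8w_x,16w_x)$. For $\beta=\mu-r'/2$, the premise of~\eqref{eq:adv} holds for $P[u,x]$ at scale $r'$. If $o(u)<\beta$, then $\lambda(x)\le\beta+(1+\eps)r'/8+\eta r'<\mu$, contrary to $x\in U_1$. So $o(u)\ge\beta$, and~\eqref{eq:adv} gives~\eqref{eq:claim}.

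Now use induction on the length of the interval. For length one, $o(v)=o(u)$. If $P$ lies within $U_0$ or within $U_1$, the induction hypothesis applies directly. Assume that it meets both.

Suppose $v\in U_0$, so that its label is below $\mu$. If $o(u)\ge\mu$, then $\val(v)\ge\mu$. Otherwise~\eqref{eq:claim}, applied to any $x\in P\cap U_1$, gives $\val(v)\ge\val(x)\ge\mu$. Either way the label of $v$ is at most $\val(v)$.

Suppose $v\in U_1$, and let $(x,x')$ be the last edge of $P$ from $U_0$ to $U_1$. After step 2 we have $\lambda(x')\le\val(x')$. This follows from~\eqref{eq:claim} if $o(u)<\mu$, and from $\mu+w(x,x')\le\val(x')$ otherwise. Apply the induction hypothesis to $P[x',v]\subseteq U_1$.
\end{proof}

\begin{theorem}\label{thm:index}
W.h.p., the index of height $L$ has the property that \textsc{Query} follows every tracked path with error $O(\ell^{-5/3})$.
\end{theorem}
\begin{proof}
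Put $\eps_{j,i}=16\eta(1+(j-1)I+i)$. Then $\eps_{j,I}=\eps_{j+1,0}$, and all values used are $O(\eta LI+\eta)=O(\ell^{-5/3})$. We show that scale $2^ir_0$ of each index of height $j\ge1$ is $\eps_{j,i}$-good. Lemmas~\ref{lem:adv} and~\ref{lem:query} then show that \textsc{Query} at height $j$ has error $\eps_{j+1,0}$. At height $0$ this error bound holds by construction.

We proceed in the order in which the scales are completed. Consider $r=2^ir_0$ at height $j$. By induction and the two lemmas, $\textsc{Query}_{<r}$ follows tracked paths of length at most $r/16$ with error $\eps_{j,i}$. For $i=0$ such paths are single vertices. A path of length at most $2r$ splits greedily into at most $32$ subpaths of length at most $r/16$. The construction therefore uses an $r$-oracle of error $\eps_{j,i}$. The leaves have error $\eps_{j,0}$ by induction. This gives (i).

Given a correct oracle, (ii) holds w.h.p.\ by Lemma~\ref{lem:dec}. Each edge lies in at most $\Lambda$ nodes of a tree, and each node draws its radii after its vertex set is fixed. By~\eqref{eq:cut}, a path of length at most $\rho$ is cut in one tree with probability at most $2k\Lambda\rho/\delta\le1/2$. The $c_0\ell$ trees are independent, so (iii) holds w.h.p.

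The whole recursion has at most $n\Gamma^L$ nodes, each concerned with at most $(L+1)n^4$ tracked paths. A union bound over the first failing event completes the proof.
\end{proof}

\subsection{PRAM Analysis}

We execute a sweep in \emph{rounds}. In each round, all concurrent calls advance until they are waiting for leaves, and then all pending leaf queries are answered together. The next lemma is the source of the square root.

\begin{lemma}\label{lem:rounds}
A sweep of a root takes at most $\Gamma\sqrt K$ rounds.
\end{lemma}
\begin{proof}
Consider one call \textsc{Sweep}$(X)$ on an inner node with $s$ vertices. A chain of $S_a$ \emph{fires} in layer $y$ if the test in line~\ref{l:test} for $y$ and $a$ finds a reached vertex of $A$ on that chain.

Suppose that a chain first fires in layer $y_0$, at a vertex $u$, and fires again in a layer $y>y_0$, at a vertex $v$. If $v$ were in a later group than $u$, then $u\prec v$ would exclude $v$ from $A$. If $v$ were in an earlier group, then $g(v)\le g(u)=y_0$. So $u$ and $v$ share a group, and $y\le y_0+4\ell^3$. Each chain thus fires in at most $4\ell^3+1$ layers.

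A width $a<q$ is executed only in layers where a chain of $S_{2a}$ fires. Width $q$ is executed in at most $4\ell q+1$ layers. Hence each width $a$ is executed in $O(\ell^4a)$ layers, and accounts for $O(\ell^7a)$ executions of line~\ref{l:par}.

Let $s_0=tK^{j-1}$. We claim that an inner node whose subtree has depth $h$ takes at most $q\ell^{8h}\sqrt{s/s_0}$ rounds. A leaf takes one round. By induction and Lemma~\ref{lem:dec}(c), the number of rounds is at most
\[
\sum_a O(\ell^7a)\left(1+q\ell^{8(h-1)}\sqrt{\frac{\ell s}{qa\,s_0}}\right)
=O(\ell^7q)+O(\ell^{7.5})\,q\ell^{8(h-1)}\sqrt{\frac s{s_0}},
\]
because $\sum_a\sqrt{a/q}=O(1)$. Since $s>s_0$, the claim follows. At the root, $s/s_0\le K$ and $h\le D$.
\end{proof}

To record where the algorithm accesses memory, we express it as a \emph{stack program}. The state of such a program is a stack of words, initially holding the input. The top word announces the \emph{size} $N$ of the next \emph{pass}, and size $\infty$ means halt. A pass sees only the top $N$ words, removes at most $N$ words and pushes at most $N$ words. It is computed by a fixed randomized CREW PRAM program with $N$ processors and $O(N)$ memory cells, in time at most $\tau$. The sizes may depend on the data.

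\begin{lemma}\label{lem:stack}
Building the index of height $L$ and answering $O(\ell)$ queries can be done by a stack program with $\tau=\Phi$. It always halts within $\Phi\sqrt{n/t}$ passes of total size $\Phi\cdot(m+nt^{\omega-1})$.
\end{lemma}
\begin{proof}
We use only Lemma~\ref{lem:dec}(a)--(c) and Lemma~\ref{lem:rounds}. These hold for all random choices and all oracle answers.

\emph{Records.} The index is stored as one record per vertex $v$. For each tree, the record holds:
\begin{itemize}
\item the list of inner nodes, each with its parent and its pair $(y,a)$;
\item for each inner node, whether it contains $v$, the layer of $v$, the membership of $v$ in each $S_a$, $\Up(z)$ and $\Dn(z)$, and the hub distances of $v$;
\item for each of the at most $\Lambda$ leaves containing $v$, its name, its parent, its pair $(y,a)$, and the record of $v$ in its index.
\end{itemize}
The record size at height $j$ satisfies $\sigma_j\le\Gamma(K+\sigma_{j-1})$, so $\sigma_j\le\Phi$. An instance is passed by value, as the records and offsets of $U$ together with the edges of $H[U]$.

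\emph{Queries.} One call handles a \emph{batch} of instances of the same height, possibly from different graphs. Let $N$ be their total number of vertices and edges. The instances move in lockstep through the levels of the binary search, the scales, the thresholds and the trees. At each level of the binary search, the subinstances of an instance are disjoint and are processed together. The call thus performs $O(\ell^3r_0)\le\Gamma$ batched sweeps.

A sweep invokes each node at most $\kappa^D$ times, and never twice concurrently. Its state consists of the labels, a program counter per inner node, and the sets $A$. Outside the leaves it executes at most $\Phi$ instructions. Each is a relaxation, or a test that reduces to one Boolean OR over $U$ per hub or width. Using sorting and prefix computations, one pass of size $\Phi(1+N)$ can therefore advance every instance to its pending leaf calls. The same pass assembles the leaf instances by sorting the vertex--leaf and edge--leaf incidences. These form the batch of \emph{one} recursive call at the next lower height. The next pass merges its result. The remaining steps of \textsc{Advance} and \textsc{Query} are passes of the same size.

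Each call keeps its state in a contiguous frame. A pass touches only the current frame and the argument or result of its callee, and these are on top of the stack.

By Lemma~\ref{lem:rounds}, a call makes at most $\Gamma\sqrt K$ recursive calls and $\Phi$ passes of its own. Over all these recursive calls, each vertex or edge of its batch is passed down at most $O(\ell^3r_0)\Lambda\kappa^D\le\Gamma$ times. Over all heights, the number of calls is at most
\[
(L+1)(\Gamma\sqrt K)^L\le\Phi\sqrt{n/t},
\]
and each vertex or edge occurs at most $\Phi$ times in their batches. At height $0$, each vertex occurrence costs an additional $t^{\omega-1}\ell^{O(1)}$. A batched query with $\nu$ vertices therefore takes $\Phi\sqrt{n/t}$ passes of total size $\Phi\cdot(N+\nu t^{\omega-1}+\sqrt{n/t})$.

\emph{Construction.} One call builds the indices for a batch of graphs of the same height. Each graph has at most $\Phi$ inner nodes. Each node needs $O(k\ell+q^2\ell^3)$ oracle calls, since Lemma~\ref{lem:cover} is applied to fewer than $q^2$ cells per width. We issue these calls one after another, batched across the graphs. Each node also extracts at most $\ell^2q$ chains. An extraction counts vertices by cell and hub pair, and finds a longest path among $k$ hubs. This and the formation of cells and parts take $\Phi$ passes of size $\Phi(1+N)$, again by sorting.

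Apart from these $\Phi$ passes and $\Phi$ batched queries, the call makes $I$ recursive construction calls, one per scale. Together they contain each vertex or edge at most $\Gamma$ times. Over all heights there are at most $\Phi$ construction calls, and they contain each vertex or edge at most $\Phi$ times. Queries never invoke the construction, so the total cost exceeds the query bound by a factor of at most $\Phi$.
\end{proof}

\subsection{A Fixed Execution Sequence}

It remains to remove the dependence of the pass sizes on the data. We keep the top of the stack in buffers of geometrically increasing size and serve them on a fixed schedule, in the manner of~\cite{pf} and of the \textsc{Resolve} schedule of~\cite{biks}. A pass waits until a large enough buffer is served.

\begin{lemma}\label{lem:resolve}
Suppose that a stack program always halts within $R$ passes of total size at most $W=n^{O(1)}$, where $W$ is at least $R$ and at least the input length. Then it can be simulated by a fixed sequence of $R\tau\ell^{O(1)}$ kernels of total length $W\tau\ell^{O(1)}$.
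\end{lemma}
\begin{proof}
On arrays of length $N$, each of the following takes $\ell^{O(1)}$ kernels of length $O(N)$: sorting, by Batcher's network~\cite{batcher}; segmented broadcast, by doubling; and shifting by a data-dependent amount, by broadcasting the amount and shifting conditionally by each power of two. To simulate a PRAM step, sort the memory requests together with the memory cells by address, serve them by segmented broadcast, and sort back. A pass of size at most $N$ thus takes $\tau\ell^{O(1)}$ kernels of length $O(N)$.

Let $N_i=2^i\lceil W/R\rceil$. Define the \emph{cost} of a pass of size $N$ as $\max\{N,N_0\}$. The total cost is at most $W+RN_0\le3W$. Let $\textsc{Exec}(i)$ perform the next pass if its size is at most $N_i$, and leave the stack unchanged otherwise. Let $\textsc{Run}(0)=\textsc{Exec}(0)$, and let $\textsc{Run}(i)$ be
\[
\textsc{Run}(i-1);\ \textsc{Exec}(i);\ \textsc{Run}(i-1);\ \textsc{Exec}(i).
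\]

By induction, $\textsc{Run}(i)$ performs passes of total cost at most $(2i+1)N_i$. It therefore needs only that many words from the top of the stack, and can work on a copy of them in a buffer of twice that capacity. Its caller splices the result back with a shift.

Also by induction, $\textsc{Run}(i)$ either performs passes of total cost at least $N_i$, or ends with a pending pass of size greater than $N_i$. Indeed, in each half, $\textsc{Run}(i-1)$ either gains $N_{i-1}$ or stops before a pass larger than $N_{i-1}$. Then $\textsc{Exec}(i)$ performs that pass unless it is larger than $N_i$.

Take the least $i^*$ with $N_{i^*}>3W$, so that $2^{i^*}\le6R$. Then $\textsc{Run}(i^*)$ must end with the program halted. Level $i$ is invoked $2^{i^*-i}$ times, and each invocation uses $\tau\ell^{O(1)}$ kernels of its own, of length $O(\ell N_i)$. Summing over the levels gives the bounds. Each executed pass receives fresh random words, so the output distribution is unchanged.
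\end{proof}

\subsection{Exact Distances, Circuits and I/Os}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F=\lceil n^{c+1}\rceil$, and add an edge of weight $F$ from the source to every other vertex. All distances from the source are now at most $F$, with equality exactly for the vertices that were unreachable.

Consider any integer weights $w$ in $[0,2F]$ on this graph, with distance function $d$. Build the index of height $L$ for the weights $r_0(4nw+1)$, with $w_{\max}=r_0(8nF+1)$. To answer a query for $w$ with offsets in $[0,F]$, multiply the offsets by $4nr_0$, call \textsc{Query}, divide the result by $4nr_0$, and round down. The resulting labels are valid for $w$. With the error $\eps$ of Theorem~\ref{thm:index}, they satisfy $\lambda(v)\le o(u)+(1+\eps)(d(u,v)+1/4)$. By integrality,
\[
\lambda(v)-o(u)-d(u,v)\le\lfloor\eps\,d(u,v)+1/2\rfloor\le2\eps\,d(u,v).
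\]
We may therefore apply Lemma~\ref{lem:smooth} with $z$ equal to the source. As long as all distances from $z$ are at most $F$, it gives $f$ with $d(z,v)/2\le f(v)\le d(z,v)$.

Replace each weight by $w(u,v)+f(u)-f(v)$. The new weights are non-negative integers, and the distance to $v$ drops by exactly $f(v)$, so it is at least halved. The sum of the functions $f$ found so far never exceeds the original distances, so the weights stay in $[0,2F]$. After $\lceil\log_2F\rceil+1$ repetitions, each with a new index, all distances from the source are zero. The sum of the functions $f$ is then the exact answer.

By Theorem~\ref{thm:index}, all repetitions succeed with probability at least $1-n^{-c}$ if $c_0$ is large enough. By Lemma~\ref{lem:stack}, they form a stack program with $\tau=\Phi$, $R=\Phi\sqrt{n/t}$ and $W=\Phi\cdot(m+nt^{\omega-1})$. Lemma~\ref{lem:resolve} gives the kernels.
\end{proof}

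\begin{proof}[Proof of Corollary~\ref{cor}]
A word operation has a circuit of size $\ell^{O(1)}$, so a kernel of length $N$ has a circuit of size $N\ell^{O(1)}$ and depth $\ell^{O(1)}$. In the PEM model, divide the output blocks of a kernel evenly among the processors. Each output block depends on $O(1)$ input blocks, so the kernel takes $O(1+N/(pB))$ parallel I/Os. Summing over the kernels of Theorem~\ref{thm:main} proves both claims.
\end{proof}

\section{Conclusion}\label{sec:conc}

For directed graphs with non-negative, polynomially bounded integer weights, the best known work--depth tradeoff for SSSP can be attained, up to $n^{o(1)}$ factors, by a randomized algorithm whose memory accesses are fixed scans. The same algorithm is parallel, cache-efficient and data-oblivious, whatever the diameter of the graph.

The result is asymptotic, and we report no experiments. The overhead $\Phi$ is far larger than the width of a GPU warp, and the I/O bound improves on direct execution of a PRAM algorithm only when $B$ exceeds this overhead, for example when $B=n^{\Omega(1)}$. We leave open whether the overhead can be made polylogarithmic, whether the circuits can be made deterministic, and whether real weights can be handled.

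\begin{thebibliography}{99}\small
\bibitem{pem} L. Arge, M. Goodrich, M. Nelson, N. Sitchinava. Fundamental parallel algorithms for private-cache chip multiprocessors. SPAA 2008.
\bibitem{abps} V. Ashvinkumar, A. Bernstein, M. Probst Gutenberg, T. Saranurak. Parallel reachability and shortest paths on non-sparse digraphs: near-linear work and sub-square-root depth. arXiv:2605.03892.
\bibitem{batcher} K. Batcher. Sorting networks and their applications. AFIPS 1968.
\bibitem{biks} K. Berney, J. Iacono, B. Karsin, N. Sitchinava. A parallel priority queue with fast updates for GPU architectures. arXiv:1908.09378.
\bibitem{bsa} M. Blanton, A. Steele, M. Aliasgari. Data-oblivious graph algorithms for secure computation and outsourcing. ASIACCS 2013.
\bibitem{bfmz} G. Brodal, R. Fagerberg, U. Meyer, N. Zeh. Cache-oblivious data structures and algorithms for undirected breadth-first search and shortest paths. SWAT 2004.
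\bibitem{cf} N. Cao, J. Fineman. Parallel exact shortest paths in almost linear work and square root depth. SODA 2023.
\bibitem{cfr} N. Cao, J. Fineman, K. Russell. Efficient construction of directed hopsets and parallel approximate shortest paths. STOC 2020.
\bibitem{cfry} N. Cao, J. Fineman, K. Russell, E. Yang. I/O-efficient algorithms for topological sort and related problems. ACM Trans. Algorithms, 2022.
\bibitem{chiang} Y.-J. Chiang, M. Goodrich, E. Grove, R. Tamassia, D. Vengroff, J. Vitter. External-memory graph algorithms. SODA 1995.
\bibitem{cr} R. Chowdhury, V. Ramachandran. Cache-oblivious shortest paths in graphs using buffer heap. SPAA 2004.
\bibitem{cohen97} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS, 1997.
\bibitem{cohen00} E. Cohen. Polylog-time and near-linear work approximation scheme for undirected shortest paths. JACM, 2000.
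\bibitem{dgl} L. Dhulipala, J. Giliberti, H. Li. External-memory BFS, shortest paths, and DFS in near-optimal I/Os. arXiv:2612.25051.
\bibitem{fineman} J. Fineman. Nearly work-efficient parallel algorithm for digraph reachability. STOC 2018.
\bibitem{goldberg} A. Goldberg. Scaling algorithms for the shortest paths problem. SIAM J. Comput., 1995.
\bibitem{hjs} B. Haeupler, Y. Jiang, T. Saranurak. DAG projections: reducing distance and flow problems to DAGs. arXiv:2604.04752.
\bibitem{hlmt} G. Hoppenworth, G. Z. Li, S. Mahabadi, J. Tarnawski. Semi-streaming reachability and shortest paths in $n^{1/3+o(1)}$ passes. arXiv:2611.05061.
\bibitem{jls} A. Jambulapati, Y. Liu, A. Sidford. Parallel reachability in almost linear work and square root depth. FOCS 2019.
\bibitem{ks} M. Keller, P. Scholl. Efficient, oblivious data structures for MPC. ASIACRYPT 2014.
\bibitem{klein} P. Klein, S. Subramanian. A randomized parallel algorithm for single-source shortest paths. J. Algorithms, 1997.
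\bibitem{kp} S. Kogan, M. Parter. New diameter-reducing shortcuts and directed hopsets: breaking the $\sqrt n$ barrier. SODA 2022.
\bibitem{ms} U. Meyer, P. Sanders. $\Delta$-stepping: a parallelizable shortest path algorithm. J. Algorithms, 2003.
\bibitem{pf} N. Pippenger, M. Fischer. Relations among complexity measures. JACM, 1979.
\bibitem{rhmgz} V. Rozho\v n, B. Haeupler, A. Martinsson, C. Grunau, G. Zuzic. Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances. STOC 2023.
\bibitem{zwick} U. Zwick. All pairs shortest paths using bridging sets and rectangular matrix multiplication. JACM, 2002.
\end{thebibliography}

\end{document}
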